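\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\bS}{\mathbf\Sigma}
\newcommand{\bL}{\mathbf\Lambda}
\newcommand{\bGam}{\mathbf\Gamma}
\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}\newcommand{\bu}{\mathbf u}\newcommand{\bv}{\mathbf v}
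\newcommand{\bx}{\mathbf x}\newcommand{\bz}{\mathbf z}
\newcommand{\cI}{\mathcal I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Spiked Eigenvalue Processes on All Windows\\ and Through the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spiked eigenvalues of a high-dimensional sample covariance matrix as functions of the time window from which the matrix is computed. D\"ornemann and Paul proved a functional limit theorem for windows that start at the first observation, assuming that the spikes are supercritical on every window considered and that the noise is white and independent of the signal. We prove weak convergence jointly over all windows whose relative length exceeds an arbitrary positive constant, with no supercriticality condition. The bulk spectrum, the population eigenvectors and the limit $y\in(0,\infty)$ of $p/n$ are general, and only four moments are required. The limit is explicit, and depends on the bulk only through one critical time for each spike. For growing windows and Gaussian fourth moments, it is zero up to the critical time and a Dyson Brownian motion afterwards.

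We also describe the separation of an outlier from the bulk. On every time scale between $n^{-1/3+\epsilon}$ and $o(1)$ around the critical time, we obtain a universal limiting field which does not depend on the fourth moments. As an application, we give a change-point statistic with a Kolmogorov null limit that needs no training sample.
\end{abstract}

MSC2020 subject classifications: Primary 60B20, 60F17; secondary 62H15, 62H25.

\section{Introduction}

Whether principal component analysis can see a weak signal depends on the amount of data. If the dimension $p$ is comparable to the number of observations, a spiked population eigenvalue produces an outlier in the sample spectrum only after that number has passed a threshold \cite{BBP,BS}. An analyst who accumulates data, or scans a record with windows of varying position and length, therefore meets subcritical, critical and supercritical matrices in the same data set. Inference in this situation calls for a limit theorem that holds for all these matrices at once.

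\subsection{Related literature on spiked and sequential models}

For a single sample, supercritical eigenvalues are well understood. Their fluctuations were found in \cite{Paul,BY08}, and extended to a general bulk in \cite{BY12} and to general eigenvectors in \cite{ZZPZ}; see \cite{WQ} for separable models. Large deviation bounds up to the transition are given in \cite{BKYY} under stronger moment assumptions.

The closest work to ours is that of D\"ornemann and Paul \cite{DP}. Their observations consist of a fixed-dimensional signal and an independent vector of i.i.d.\ noise, both with four moments, and $p/n\to y\in(0,1)$. Their Theorem 3.1 gives weak convergence in $\ell^\infty([t_0,1])$ of the spiked eigenvalues computed from the first $\lfloor nt\rfloor$ observations, provided the spikes are already strictly supercritical at time $t_0$.

More is known for complex Gaussian data, for which the largest eigenvalue process is a last passage percolation process \cite{DW}. For one spike in white noise, Corwin, Ferrari and P\'ech\'e \cite{CFP} obtained finite-dimensional convergence to Brownian motion in the supercritical regime, and to an Airy-type transition process in the critical window. Their argument rests on determinantal formulas. Landon and Stojimirovic \cite{LS} treat a fixed number of consecutive minors of critically spiked Gaussian $\beta$-ensembles. Sequential linear spectral statistics are studied in \cite{DD}, and in \cite{BCLQ} through martingales built from one-step differences. Monitoring a time series of Wigner matrices for a phase transition is the subject of \cite{DKKL}. We know of no earlier functional limit theorem for spiked eigenvalues on an index set that contains the transition, or on windows with two free endpoints.

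\subsection{An overview of our results}

\begin{enumerate}
\item \textit{All windows, in all regimes.} Theorem \ref{thm:main} removes the supercriticality condition of \cite{DP} and lets both endpoints of the window vary. It also removes the block structure, the whiteness of the noise and the restriction $y<1$. The moment assumption is unchanged, and spikes on both sides of the bulk are covered.

\item \textit{The separation of an outlier.} Theorem \ref{thm:meso} magnifies a neighbourhood of the critical time. The critical window has width $n^{-1/3}$, and we obtain one universal limit on all vanishing scales that exceed this width by a power of $n$.

\item \textit{Identification of the limit.} The covariance kernels are rational functions of the window lengths and overlaps. For growing windows and Gaussian fourth moments the limit is Dyson Brownian motion (Corollary \ref{cor:dbm}), and this yields a pivotal change-point statistic (Corollary \ref{cor:test}).
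\end{enumerate}

\subsection*{Organization}

Section \ref{sec:model} describes the model, Section \ref{sec:results} states the limit theorems, and Section \ref{sec:test} contains the application. The proofs occupy Section \ref{sec:proofs}, which begins with an outline. Two general lemmas are stated in Section \ref{sec:aux} and proved in the Appendix.

\section{The spiked covariance model}\label{sec:model}

We observe $\bx_i=\bS^{1/2}\bz_i\in\R^{M+p}$, $1\le i\le n$, where the $\bz_i$ are independent copies of $\bz=(\zeta^\top,w_1,\dots,w_p)^\top$. We make the following assumptions.

\begin{enumerate}[label=(A\arabic*)]
\item $M\geq1$ is fixed and $p/n\to y\in(0,\infty)$.
\item The vector $\zeta\in\R^M$ is centered with identity covariance. The $w_j$ are i.i.d.\ with mean zero and variance one, and independent of $\zeta$. The laws of $\zeta$ and $w_1$ do not depend on $n$ and have finite fourth moments.
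\item $\bS=\bU\bL\bU^\top+\bS_0$, where $\bU^\top\bU=\bI_M$, $\bS_0\bU=0$ and $\bL=\operatorname{diag}(\alpha_1\bI_{n_1},\dots,\alpha_K\bI_{n_K})$. The symmetric matrix $\bS_0$ has $p$ nonzero eigenvalues $\sigma_1,\dots,\sigma_p$, which lie in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The spikes $\alpha_k$ are fixed, distinct, positive and outside this interval.
\item The joint fourth moments of $\bU^\top\bz$ converge, and for each $k$
\[
t_{n,k}:=\frac1n\sum_{j=1}^p\frac{\sigma_j^2}{(\alpha_k-\sigma_j)^2}\longrightarrow t_k .
\]
\end{enumerate}
Assumption (A4) always holds along a subsequence. We call $t_k>0$ the \emph{critical time} of $\alpha_k$.

The model of \cite{DP} is the case $\bS_0=\operatorname{diag}(\mathbf 0,\bI_p)$ with $y<1$. There $t_k=y/(\alpha_k-1)^2$, and the supercriticality condition of that paper reads $t_0>t_k$. Taking the coordinates of $\zeta$ to be further copies of $w_1$ gives the generalized spiked model with arbitrary eigenvectors.

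A \emph{window} is an interval $I=(s,t]$, of length $|I|$. We put
\[
\mathbf S_n(I)=\frac1n\sum_{i:\,i/n\in I}\bx_i\bx_i^\top,\qquad
\mathcal T(t_0)=\{I\subset(0,1]:|I|\ge t_0\}.
\]
We write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. Let $J_k$ be the set of the $n_k$ positions that $\alpha_k$ occupies among the ordered eigenvalues of $\bS$. The eigenvalues of $\mathbf S_n(I)$ in the same positions are denoted by $\lambda_{n,k,1}(I)\ge\dots\ge\lambda_{n,k,n_k}(I)$. They will be centered by $\psi_{n,k}(|I|)$, where
\[
\phi_{n,t}(a)=ta+\frac1n\sum_{j=1}^p\frac{a\sigma_j}{a-\sigma_j},\qquad
\psi_{n,k}(t)=\begin{cases}\min_{a\ge\alpha_k}\phi_{n,t}(a),&\alpha_k>\sigma_+,\\ \max_{0\le a\le\alpha_k}\phi_{n,t}(a),&\alpha_k<\sigma_-.\end{cases}
\]
The function $\phi_{n,t}$ is convex on $(\sigma_+,\infty)$ and concave on $[0,\sigma_-)$, and $\phi_{n,t}'(\alpha_k)=t-t_{n,k}$. Hence $\psi_{n,k}(t)=\phi_{n,t}(\alpha_k)$ for $t\ge t_{n,k}$. For smaller $t$, it is an edge of the deterministic bulk. In white noise the two edges are $(\sqrt t+\sqrt{p/n})^2$ and $(\sqrt t-\sqrt{p/n})_+^2$. On compact subsets of $(0,\infty)$, the function $\psi_{n,k}$ is Lipschitz uniformly in $n$.

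\section{Main results on the process of eigenvalues}\label{sec:results}

Let $\mathcal E_{jl,j'l'}=1\{j=j',l=l'\}+1\{j=l',l=j'\}$. A \emph{GOE field with kernel $c$} is a centered Gaussian family of symmetric matrices with $\cov(\bG(I)_{jl},\bG(J)_{j'l'})=\mathcal E_{jl,j'l'}\,c(I,J)$. Let $\bG_k$ be an $n_k\times n_k$ GOE field with kernel
\begin{equation}\label{eq:kernel}
c_k(I,J)=\Big(1-\frac{t_k}{|I|}\Big)_+\Big(1-\frac{t_k}{|J|}\Big)_+\frac{t_k|I\cap J|^2}{|I||J|-t_k|I\cap J|},
\end{equation}
read as zero unless both windows are longer than $t_k$. Let $\bD$ be a Brownian motion in the symmetric $M\times M$ matrices whose covariance at time one is the limiting covariance of $\bU^\top\bz\bz^\top\bU$. Its increment over $I$ is $\bD(I)$, and a superscript $(kk)$ denotes the $k$th diagonal block. We take $\bD,\bG_1,\dots,\bG_K$ independent and set
\[
\bZ_k(I)=\Big(1-\frac{t_k}{|I|}\Big)_+\bD(I)^{(kk)}+\bG_k(I).
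\]
Weak convergence, written $\rightsquigarrow$, is meant as in \cite{vdVW}.

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}. For every $t_0\in(0,1)$,
\[
\Big\{\sqrt n\big(\lambda_{n,k,j}(I)-\psi_{n,k}(|I|)\big)\Big\}_{k,j,I}\rightsquigarrow\Big\{\alpha_k\lambda_j\big(\bZ_k(I)\big)\Big\}_{k,j,I}
\quad\text{in }\big(\ell^\infty(\mathcal T(t_0))\big)^M .
\]
The limit is almost surely continuous in the endpoints of $I$.
\end{theorem}

The limit vanishes when $|I|\le t_k$. The next result describes how it starts to move.

\begin{theorem}\label{thm:meso}
Assume {\rm(A1)--(A4)} and fix $k$ with $t_k<1$. Let $\delta_n\to0$ with $\delta_n\ge n^{-1/3+\epsilon}$ for some $\epsilon>0$, and put $I_n(u,v)=(\delta_nu,\;t_{n,k}+\delta_nv]$. For every $T>0$,
\[
\Big\{\sqrt{n/\delta_n}\,\big(\lambda_{n,k,j}(I_n(u,v))-\psi_{n,k}(|I_n(u,v)|)\big)\Big\}_{j,u,v}\rightsquigarrow\Big\{\alpha_k\lambda_j\big(\bG^*(u,v)\big)\Big\}_{j,u,v}
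\]
in $(\ell^\infty([0,T]^2))^{n_k}$. Here $\bG^*$ is the $n_k\times n_k$ GOE field with kernel
\[
c^*\big((u,v),(u',v')\big)=\frac{(v-u)_+(v'-u')_+}{v\vee v'-u\wedge u'},
\]
read as zero when the numerator vanishes.
\end{theorem}

Let $\bB_1,\dots,\bB_K$ be independent GOE fields on $[0,\infty)$ with kernel $s\wedge t$ and sizes $n_1,\dots,n_K$. The eigenvalues of $\bB_k$ form a Dyson Brownian motion with $\beta=1$, started at zero.

\begin{corollary}\label{cor:dbm}
Under {\rm(A1)--(A4)}, suppose that the fourth cumulants of $\bU^\top\bz$ tend to zero. Then $\bZ_1,\dots,\bZ_K$ are independent GOE fields with kernels
\[
\frac{(|I|-t_k)_+(|J|-t_k)_+\,|I\cap J|}{|I||J|-t_k|I\cap J|}.
\]
In particular, $\{\sqrt n(\lambda_{n,k,j}((0,t])-\psi_{n,k}(t))\}\rightsquigarrow\{\alpha_k\lambda_j(\bB_k((t-t_k)_+))\}$ in $(\ell^\infty([t_0,1]))^M$.
\end{corollary}

\begin{proof}
In this case $\bD$ is a GOE field with kernel $|I\cap J|$, and adding the two kernels gives the formula. For $I=(0,s]$ and $J=(0,t]$ with $s\le t$, it equals $(s-t_k)_+$.
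\end{proof}

\begin{remark}
\begin{enumerate}
\item The condition of Corollary \ref{cor:dbm} holds for Gaussian data. It also holds, for any laws in (A2), when the entries of $\bU$ tend to zero uniformly. In Theorem \ref{thm:meso} no such condition is needed: $\bG^*(0,\cdot)$ always has the law of $\bB_k$.
\item In the model of \cite{DP}, restricting Theorem \ref{thm:main} to windows $(0,t]$ and to spikes with $t_k<t_0$ gives the convergence considered there, with $p/n$ in the centering. We derive the kernel independently and do not claim termwise agreement with the constants printed in \cite{DP}, whose Theorems 3.1 and 5.1 already use different normalizing factors. Two checks are available. For $I=(0,1]$ and a simple supercritical spike whose direction has fourth cumulant $\kappa_4$, our variance is $2\alpha_k^2(1-t_k)+\kappa_4\alpha_k^2(1-t_k)^2$, as in \cite{Paul,BY08}. The time shift in Corollary \ref{cor:dbm} agrees with \cite[Proposition 2.4(b)]{CFP}.
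\item Some lower bound on the window length is needed. For a window containing one Gaussian observation, the top eigenvalue $|\bx_i|^2/n$ has fluctuations of order $n^{-1/2}$, although the window is subcritical.
\item We do not treat the scale $\delta_n\asymp n^{-1/3}$ itself, where \cite{CFP} indicates an Airy-type limit, or spikes in interior gaps of the bulk.
\end{enumerate}
\end{remark}

\section{A change-point test without a training sample}\label{sec:test}

The tests in \cite{DP} use either prescribed spikes or a second sample. Neither is needed once we note that, after the critical time, the centering is affine in $t$ with slope $\alpha_k$, whatever the bulk. For a simple spike, let $f_n(t)=\lambda_{n,k,1}((0,t])$, let $\hat\alpha=(f_n(1)-f_n(t_0))/(1-t_0)$, and define
\[
T_n=\frac{\sqrt n}{\hat\alpha\sqrt{2(1-t_0)}}\sup_{t\in[t_0,1]}\big|f_n(t)-f_n(t_0)-(t-t_0)\hat\alpha\big|.
\]

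\begin{corollary}\label{cor:test}
Under the assumptions of Corollary \ref{cor:dbm}, if $n_k=1$ and $t_k<t_0<1$, then $T_n$ converges in law to the supremum of the absolute value of a standard Brownian bridge.
\end{corollary}

\begin{proof}
By Corollary \ref{cor:dbm}, $\sqrt n\{f_n(t)-f_n(t_0)-(t-t_0)\alpha_k\}$ converges weakly to $\sqrt2\alpha_kW(t-t_0)$, with $W$ a standard Brownian motion. Hence $\hat\alpha$ is consistent, and the continuous mapping theorem applies.
\end{proof}

Rejecting the hypothesis of a constant covariance when $T_n$ exceeds a Kolmogorov quantile thus gives the prescribed asymptotic level. We do not study power here.

\section{Proofs of the main theorems}\label{sec:proofs}

\subsection{Outline and notation}

We add the observations of a window one at a time. With each of them we shift the argument of a resolvent by a deterministic matrix, chosen so that the resolvent is nearly a martingale. This one recursion controls the spectral edge (Theorem \ref{thm:flow}) and represents the outliers of all windows by martingales in a common filtration (Theorem \ref{thm:mart}). One computation of brackets then gives both the finite-dimensional limits and tightness.

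Moving the spectral argument after each rank-one update is the barrier method of \cite{BSS}, applied to covariance matrices in \cite{SV,CT}. Our shift is a discrete version of the random characteristics of \cite{HL,vSW}. Reducing the outliers to an $M\times M$ problem is standard \cite{BY08}, and setting aside a sparse set of large entries follows \cite{LY,DY}. We need no local law as an input.

We write $\|\cdot\|$, $\|\cdot\|_r$ and $\|\cdot\|_{\max}$ for the operator norm, the Schatten norms and the largest modulus of an entry. An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\{|X|\le n^cY\}$ is overwhelming for every $c>0$. The qualifier ``on $\Omega$'' means that only failures inside the event $\Omega$ are counted. All estimates are uniform in their parameters, so they hold simultaneously for polynomially many parameter values.

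Fix $\gamma\in(0,1/100)$. For Theorem \ref{thm:meso} we also require $\gamma<\epsilon/10$ and take $t_0=t_k/2$. Put
\[
L=n^{1/2-\gamma},\qquad d_*=n^{2/3+2\gamma}.
\]
It is convenient to extend the sample to $2n$ observations and to allow all windows in $(0,2]$ of length at least $t_0$.

Choose a compact set $\mathcal A=[0,a_-]\cup[a_+,a_{++}]$, with $a_-<\sigma_-$ and $a_+>\sigma_+$, that has all spikes in its interior. For $a\in\mathcal A$, let $\theta=1$ on the upper component and $\theta=-1$ on the lower one. Define (by continuity at $a=0$)
\begin{gather*}
\bA(a)=\bS_0(a\bI-\bS_0)^{-1},\qquad \bB(a)=\bA(a)+\theta\bU\bU^\top,\\
\kappa(a,a')=\tr\bA(a)\bA(a'),\qquad\kappa(a)=\kappa(a,a),\qquad \Phi_N(a)=Na+a\tr\bA(a).
\end{gather*}
We take $a_{++}$ so large that $\kappa(a_{++})\le t_0n/4$. The matrix $\theta\bB(a)$ is positive definite, and
\begin{equation}\label{eq:det}
\begin{gathered}
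\kappa(a)\asymp n,\qquad-\theta\kappa'(a)\asymp n,\qquad\kappa(0)=p,\qquad\kappa(\alpha_k)=nt_{n,k},\\
\Phi_N=n\phi_{n,N/n},\qquad\Phi_N'=N-\kappa .
\end{gathered}
\end{equation}

\subsection{Observations with a large entry}\label{sec:trunc}

Call $\zeta,w_1,\dots,w_p$ the \emph{blocks} of $\bz$. An index $i$ is \emph{special} if some block of $\bz_i$ has norm greater than $L$, and \emph{regular} otherwise. Let $\bY$ be the matrix whose columns are the special $\bz_i$. We claim that, with probability tending to one,
\begin{equation}\label{eq:special}
\begin{gathered}
\#\{\text{special indices}\}\le n^{5\gamma},\qquad\|\bY^\top\bU\|^2\le n^{5\gamma},\qquad\|\bY\|^2\le Cn,\\
\sup_{a\in\mathcal A}\|\bY^\top\bB(a)\bY-(\tr\bB(a))\bI\|\le t_0n/8 .
\end{gathered}
\end{equation}
An index is special with probability $O(nL^{-4})=O(n^{4\gamma-1})$. Summing over the block that is large, and using independence and centering, we see that $\bC=\E[\bz\bz^\top1\{\text{special}\}]$ satisfies $\|\bC\|\lesssim nL^{-4}+L^{-2}\lesssim n^{4\gamma-1}$. Markov's inequality gives the first two bounds.

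Next let $\bB$ be deterministic and symmetric with bounded norm. The off-diagonal part of $\bY^\top\bB\bY$ has expected squared Frobenius norm at most $4n^2\tr(\bB\bC\bB\bC)\lesssim n^{1+8\gamma}$. Moreover $\max_i|\bz_i^\top\bB\bz_i-\tr\bB|=o_\PR(n)$, by Lemma \ref{lem:quad}(b) and a union bound. Thus $\|\bY^\top\bB\bY-(\tr\bB)\bI\|=o_\PR(n)$. The choice $\bB=\bI$ gives the third bound. The fourth follows from a finite net of $\mathcal A$, since $\bB(a)$ is Lipschitz in $a$.

From now on we condition on the special indices and their columns, and assume \eqref{eq:special}. All estimates will be uniform in these data, so conditional weak convergence implies the theorems.

The regular columns are now i.i.d.\ with independent blocks. Each block has mean $O(L^{-3})$ and covariance $\bI+O(L^{-2})$, and we standardize it. The matrix $(\bz_1,\dots,\bz_{2n})$ has norm $O_\PR(\sqrt n)$: for the $w_j$ this is \cite{YBK}, and for the $M$ rows of $\zeta$ the Frobenius norm suffices. Standardization therefore changes this matrix by $O_\PR(L^{-2}\sqrt n+nL^{-3})$ in norm. By Weyl's inequality for singular values, the eigenvalues of all $n\mathbf S_n(I)$ change by $O_\PR(n^{3\gamma})$, uniformly in $I$. This is negligible in both theorems.

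We may thus assume that the regular $\bz_i$ are centered and isotropic, with independent blocks that are bounded by $2L$ and have uniformly integrable fourth powers. The limits in (A4) are unchanged. By Lemma \ref{lem:quad}(b), the event
\[
\Omega=\{|\bU^\top\bz_i|\le n^{1/4}\text{ for all regular }i\}
\]
has probability tending to one. We do not condition on it. All martingales refer to the filtration generated by the $\bz_i$.

\subsection{The resolvent flow}\label{sec:flow}

Fix a constant $C_0\ge1$. A \emph{flow} is specified by a set $\cI$ of regular indices, a number $b>0$, and a deterministic positive or negative definite matrix $\bR_0$ such that
\begin{equation}\label{eq:init}
\begin{gathered}
\|\bR_0\|\le C_0/n,\qquad h_0:=1/\tr\bR_0^2\le C_0n,\\
|1-b+\tr\bR_0|\le C_0n^{5\gamma-1},\qquad h_0-\#\cI\ge n^{2/3+\gamma}.
\end{gathered}
\end{equation}
For $i\notin\cI$, put $\bR_i=\bR_{i-1}$. For $i\in\cI$, put
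\[
\bP_i=\bR_{i-1}(\bI+\bR_{i-1})^{-1},\qquad\bv_i=\bP_i\bz_i,\qquad g_i=1-b+\bz_i^\top\bP_i\bz_i,\qquad
\bR_i=\bP_i+\beta_i\bv_i\bv_i^\top,
\]
where $\beta_i=(1-g_i)^{-1}$ if $|g_i|\le1/2$ and $\beta_i=1$ otherwise. Let
\[
h_i=h_0-\#\{j\in\cI:j\le i\},\qquad\eta_i=n^{1/3}h_i^{-1/2}\le n^{-\gamma/2},\qquad\omega_i=1-b+\tr\bR_i .
\]
Let $\mathcal U$ consist of the standard basis vectors $\be_j$ and the columns of $\bU$, and put $C_1=C_0^3+C_0+1$. We stop the flow at the first time $\tau$ at which $|g_i|>1/2$ or one of the following bounds fails:
\begin{gather}
|\omega_i|\le n^{1/3}/h_i,\qquad\tr\bR_i^2\le2/h_i,\qquad\|\bR_i\|_3\le C_1n^{1/3}/h_i,\label{eq:good1}\\
|\bu^\top\bR_i\bu'|\le C_1/n,\qquad|\bR_i\bu|^2\le C_1/(nh_i)\qquad(\bu,\bu'\in\mathcal U).\label{eq:good2}
\end{gather}
They hold at $i=0$. As long as $|g_i|\le1/2$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:inverse}
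\bR_i^{-1}=\bR_0^{-1}+\sum_{j\in\cI,\,j\le i}\big(\bI-\bz_j\bz_j^\top/b\big).
\end{equation}
During this time $\bR_i$ also keeps the sign of $\bR_0$. Indeed, $\bP_i$ has the sign of $\bR_{i-1}$ because $\|\bR_{i-1}\|<1$. In the positive case $\bR_i\ge\bP_i$, and in the negative case $\bR_i^{-1}\le\bP_i^{-1}$.

Quantities of a second flow, driven by the same $\bz_i$, carry a prime. Let $\ell_i$ count the elements of $\cI\cap\cI'$ up to $i$, and put
\[
\chi_i=\tr\bR_i\bR_i',\qquad\pi_i=\frac1{1-\ell_i\chi_0},\qquad\mu_i=(h_ih_i')^{-1/2},\qquad\bar\eta_i=\eta_i\vee\eta_i' .
\]
We have $|\chi_0|\le\mu_0$ and $\sqrt{(h+\ell)(h'+\ell)}\ge\sqrt{hh'}+\ell$. For $j\le i$ it follows that
\begin{equation}\label{eq:pi}
\frac1{\mu_j}\ge\frac1{\mu_i}+\ell_i-\ell_j,\qquad|\pi_i\chi_0|\le\mu_i,\qquad0<\frac{\pi_i}{\pi_j}=1+(\ell_i-\ell_j)\pi_i\chi_0\le\frac{\mu_i}{\mu_j}.
\end{equation}

\begin{theorem}\label{thm:flow}
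The event $\{\tau=\infty\}$ is overwhelming. For any two flows and $\bu,\bu'\in\mathcal U$,
\begin{gather}
|\chi_i-\pi_i\chi_0|\prec\bar\eta_i^3\mu_i,\label{eq:pairtrace}\\
|\bu^\top\bR_i\bR_i'\bu'-\pi_i\bu^\top\bR_0\bR_0'\bu'|\prec n^{-\gamma/2}\mu_i/n,\label{eq:pairentry}\\
|\bu^\top(\bR_i-\bR_0)\bu'|\prec n^{-1-2\gamma}.\label{eq:entry}
\end{gather}
In particular, $\tr\bR_i^2=h_i^{-1}(1+O_\prec(\eta_i^3))$.
\end{theorem}

The proof is in Section \ref{sec:proofflow}. We now attach flows to windows. Given $I$, let $\cI$ be the set of regular $i$ with $i/n\in I$, and let $N=\#\cI=n|I|+O(n^{5\gamma})$. Let $\bY_I$ consist of the special columns in $I$. Call $(I,a)$ \emph{admissible} if $0\ne a\in\mathcal A$ and
\[
d:=N-\kappa(a)\ge d_*/2 .
\]
Put $b=1+\tr\bA(a)/N$. This is positive, since $Nb>\kappa(a)+\tr\bA(a)=\sum_ja\sigma_j/(a-\sigma_j)^2$. With $\bB=\bB(a)$, we absorb the special columns into the initial condition:
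\begin{equation}\label{eq:R0}
\bR_0=\big(N\bB^{-1}-\bY_I\bY_I^\top/b\big)^{-1}
=\frac{\bB}N+\frac1{N^2}\bB\bY_I\Big(b\bI-\frac{\bY_I^\top\bB\bY_I}N\Big)^{-1}\bY_I^\top\bB .
\end{equation}
By \eqref{eq:special}, the matrix inverted on the right is within $1/2$ of $\bI$. Hence $\theta\bR_0$ is positive definite, by the second expression if $\theta=1$ and by the first if $\theta=-1$. Moreover, $\bR_0-\bB/N$ has rank at most $n^{5\gamma}$ and norm $O(1/n)$, and
\begin{equation}\label{eq:R0U}
\|N\bR_0\bU-\theta\bU\|\lesssim n^{3\gamma-1/2},\qquad\|N\bU^\top\bR_0\bU-\theta\bI\|\lesssim n^{5\gamma-1}.
\end{equation}
For two admissible pairs we get
\begin{equation}\label{eq:chi0}
\chi_0=\frac{\kappa(a,a')+O(n^{5\gamma})}{NN'},\qquad h_{2n}=\frac{Nd}{\kappa(a)}(1+o(1))\asymp d .
\end{equation}
Thus \eqref{eq:init} holds for a suitable $C_0$.

Let $\bF_i=N\bP_i\bU$. Let $\tau^\circ$ be the minimum of $\tau$ and the first time at which $\|N\bR_i\bU-\theta\bU\|_{\max}>n^{-1/4}$. Define
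\begin{gather*}
\bGam(I,a)=N\bU^\top\bR_{2n}\bU-\theta\bI,\qquad\bD_n(I)=\sum_{i\in\cI}\bU^\top(\bz_i\bz_i^\top-\bI)\bU,\\
\bQ(I,a)=\sum_{i\in\cI,\,i\le\tau^\circ}\Big\{\bF_i^\top(\bz_i\bz_i^\top-\bI)\bF_i-\bU^\top(\bz_i\bz_i^\top-\bI)\bU\Big\}.
\end{gather*}
Both sums are terminal values of martingales. Angle brackets denote predictable covariation at the terminal time.

\begin{theorem}\label{thm:mart}
Let $(I,a)$ and $(I',a')$ be admissible, with martingales $\bQ$ and $\bQ'$, and let $\ell=\#(\cI\cap\cI')$. On $\Omega$, the increments of $\bQ$ are $O_\prec(n^{1/2-\gamma})$, and
\begin{gather}
N\bGam(I,a)=\bD_n(I)+\bQ+O_\prec(n^{1-\gamma/2}d^{-1/2}),\label{eq:rep}\\
\langle\bQ_{jl},\bQ'_{j'l'}\rangle=\mathcal E_{jl,j'l'}\frac{\ell^2\kappa(a,a')}{NN'-\ell\kappa(a,a')}+O_\prec\Big(\frac{n^{2-\gamma/2}}{\sqrt{dd'}}\Big),\label{eq:bracket}\\
\langle\bQ_{jl},\bD_n(J)_{j'l'}\rangle\prec n^{1-2\gamma}\quad\text{for every window }J.\label{eq:cross}
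\end{gather}
\end{theorem}

The proof is in Section \ref{sec:proofmart}. On $\Omega$, Lemma \ref{lem:mart} now gives $\|\bQ\|\prec nd^{-1/2}$ and $\|\bD_n(I)\|\prec\sqrt n$. Therefore
\begin{equation}\label{eq:Gsize}
\|\bGam(I,a)\|\prec d^{-1/2}.
\end{equation}

\subsection{From the flow to the eigenvalues}

\begin{proposition}\label{prop:lin}
Fix $k$, and for $I\in\mathcal T(t_0)$ write $d=N-\kappa(\alpha_k)$. Let
\[
\bZ_{n,k}(I)=\frac dN\big(\bD_n(I)+\bQ(I,\alpha_k)\big)^{(kk)}\quad\text{if }d\ge d_*,
\]
and $\bZ_{n,k}(I)=0$ otherwise. On $\Omega$, with overwhelming probability, for all $I$ and $j$,
\[
\big|n\lambda_{n,k,j}(I)-n\psi_{n,k}(N/n)-\alpha_k\lambda_j(\bZ_{n,k}(I))\big|\lesssim n^{-\gamma/5}\sqrt{d_+}+n^{1/3+4\gamma}.
\]
\end{proposition}

\begin{proof}
Write $\alpha=\alpha_k$, and let $\theta$ be its side. We say that $\lambda$ is \emph{beyond} $x$ if $\theta\lambda>\theta x$. Let $r$ be the number of spikes beyond $\alpha$, with multiplicity. Put $\bH=\sum_{i/n\in I}\bz_i\bz_i^\top$ and $\bW=\bS^{1/2}\bH\bS^{1/2}=n\mathbf S_n(I)$. Counting from the side $\theta$, we are concerned with the eigenvalues of $\bW$ numbered $r+1,\dots,r+n_k$.

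Let $(I,a)$ be admissible with $a$ on this side, and write $\bR=\bR_{2n}$. Since $\Phi_N(a)=Nab$, equations \eqref{eq:inverse} and \eqref{eq:R0} give
\begin{equation}\label{eq:key}
b^{-1}\big(\Phi_N(a)\bS^{-1}-\bH\big)=\bR^{-1}+N\bU\big(a\bL^{-1}-(1+\theta)\bI\big)\bU^\top .
\end{equation}
The compression of $\theta\bR^{-1}$ to the orthogonal complement of the columns of $\bU$ is positive definite. The Schur complement of this block in $\bR^{-1}$ is
\[
(\bU^\top\bR\bU)^{-1}=N\big(\theta\bI-\bGam+O(\|\bGam\|^2)\big).
\]
Inertia is preserved by congruence and is additive over Schur complements. Hence the number of eigenvalues of $\bW$ beyond $\Phi_N(a)$ equals the number of negative eigenvalues of a symmetric matrix
\begin{equation}\label{eq:count}
\theta\big(a\bL^{-1}-\bI-\bGam(I,a)+O(\|\bGam(I,a)\|^2)\big).
\end{equation}

\paragraph*{Case 1: $d\ge d_*$.}
Consider the grid $a=\alpha(1+x)$ with $x\in n^{-1}\mathbb Z$ and $|x|\le n^\gamma d^{-1/2}$. For $a,a'$ in this grid,
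\[
|\kappa(a,a')-\kappa(\alpha)|\lesssim n^{1+\gamma}d^{-1/2}\le n^{-2\gamma}d .
\]
So all these pairs are admissible. For $I'=I$, the fraction in \eqref{eq:bracket} is $N\kappa(a,a')/(N-\kappa(a,a'))$, which varies over the grid by $O(n^{2-2\gamma}/d)$. The entries of $\bQ(I,a)-\bQ(I,\alpha)$ therefore have brackets $O_\prec(n^{2-\gamma/2}/d)$. By Lemma \ref{lem:mart} and \eqref{eq:rep},
\[
\bGam(I,a)^{(kk)}=\bZ_{n,k}(I)/d+O_\prec(n^{-\gamma/4}d^{-1/2}).
\]
In \eqref{eq:count}, the principal block belonging to the other spikes has a bounded inverse and exactly $r$ negative eigenvalues. By \eqref{eq:Gsize}, its Schur complement is
\[
\theta\big(x\bI-\bZ_{n,k}(I)/d+O_\prec(n^{-\gamma/4}d^{-1/2})\big).
\]
Now take the grid points $x_\pm$ nearest to $\lambda_j(\bZ_{n,k}(I))/d\pm n^{-\gamma/5}d^{-1/2}$. They lie in the allowed range, by \eqref{eq:Gsize}. Counting eigenvalues shows that $n\lambda_{n,k,j}(I)$ lies between the two values $\Phi_N(\alpha(1+x_\pm))$. By \eqref{eq:det},
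\[
\Phi_N(\alpha(1+x))=\Phi_N(\alpha)+\alpha xd+O(nx^2),\qquad nx^2\le n^{-\gamma}\sqrt d .
\]
As $\Phi_N(\alpha)=n\psi_{n,k}(N/n)$, the claim follows.

\paragraph*{Case 2: $d<d_*$, and either $\theta=1$ or $N>p+10d_*$.}
By \eqref{eq:det}, there are $a_1,a_2\in\mathcal A\setminus\{0\}$ beyond $\alpha$ with
\[
N-\kappa(a_1)=2d_*,\qquad N-\kappa(a_2)=10d_* .
\]
Write $x_q=\Phi_N(a_q)$ and $\Delta=|x_1-x_2|$. We have $n\psi_{n,k}(N/n)=\Phi_N(a^*)$, where $a^*=\alpha$ if $d\ge0$ and $\kappa(a^*)=N$ otherwise. The interval from $a^*$ to $a_2$ contains $a_1$ and has length $O(d_*/n)$, and $0\le\Phi_N'\le10d_*$ on it. Thus
\begin{equation}\label{eq:close}
\Delta+|x_1-n\psi_{n,k}(N/n)|\lesssim d_*^2/n=n^{1/3+4\gamma}.
\end{equation}
Next, $\theta(a_1-\alpha)\gtrsim d_*/n=n^{-1/3+2\gamma}$, whereas $\|\bGam(I,a_1)\|\prec n^{-1/3-\gamma}$. So \eqref{eq:count} at $a_1$ is positive definite on a subspace of codimension $r$. At most $r$ eigenvalues of $\bW$ are therefore beyond $x_1$.

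For the opposite bound, let $\nu_1(x)\le\nu_2(x)\le\cdots$ be the eigenvalues of the compression of $\theta(x\bS^{-1}-\bH)$ to the orthogonal complement of the columns of $\bU$. Let $\bR_{(q)}$ and $b_q$ be the terminal matrix and the parameter of the flow $(I,a_q)$. By \eqref{eq:key} and Cauchy interlacing, $0<b_q/\nu_j(x_q)\le\|\bR_{(q)}\|$ and
\[
\sum_j\frac{b_q^2}{\nu_j(x_q)^2}\le\tr\bR_{(q)}^2\le M\|\bR_{(q)}\|^2+\sum_j\frac{b_q^2}{\nu_j(x_q)^2}.
\]
Suppose that $\nu_M(x_1)\ge\Delta/\sigma_-$. Then Weyl's inequality gives $\nu_j(x_2)\le2\nu_j(x_1)$ for $j\ge M$, and hence
\[
\tr\bR_{(1)}^2\le2M\|\bR_{(1)}\|^2+4(b_1/b_2)^2\tr\bR_{(2)}^2 .
\]
If $\theta=1$, then $b_1/b_2\to1$. If $\theta=-1$, then $b_1\le b_2$, because $\tr\bA(a)$ decreases in $a$. Theorem \ref{thm:flow} and \eqref{eq:chi0} give
\[
\tr\bR_{(1)}^2\sim\frac1{2d_*},\qquad\tr\bR_{(2)}^2\sim\frac1{10d_*},\qquad\|\bR_{(1)}\|^2=o(1/d_*).
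\]
Since $1/2>4/10$, this is a contradiction.

Thus $\nu_M(x_1)<\Delta/\sigma_-$, and so $\nu_M(x_1-\theta\Delta\sigma_+/\sigma_-)<0$. At least $M\ge r+n_k$ eigenvalues of $\bW$ are then beyond $x_1-\theta\Delta\sigma_+/\sigma_-$. Together with \eqref{eq:close}, this proves the claim. The argument applies equally to windows in $(0,2]$.

\paragraph*{Case 3: $\theta=-1$ and $N\le p+10d_*$.}
Whenever $N\le p+12d_*$, we have $\Phi_N(0)=0$ and $\Phi_N'(a)\le12d_*-cna$ on $[0,\alpha]$. Hence $0\le n\psi_{n,k}(N/n)\lesssim d_*^2/n$. If $y>1$, the $M$ smallest eigenvalues of $\bW$ vanish, and we are done. If $y\le1$, enlarge $I$ inside $(0,2]$ until it contains $\lceil p+11d_*\rceil$ regular indices. This can only increase the eigenvalues. Since $\kappa(\alpha)-p\gtrsim n$, the enlarged window falls under Case 2. Therefore $0\le n\lambda_{n,k,j}(I)\lesssim d_*^2/n$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:meso}}

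Let $m=n$ for Theorem \ref{thm:main} and $m=n\delta_n$ for Theorem \ref{thm:meso}. All the windows in question have $d\lesssim m$. The error in Proposition \ref{prop:lin} is $o(\sqrt m)$, and so is the error from replacing $N/n$ by $|I|$ in the centering. Eigenvalues are Lipschitz functions of a symmetric matrix. It therefore suffices to show that $m^{-1/2}\bZ_{n,k}$ converges to $\bZ_k$, jointly in $k$, or to $\bG^*$, respectively.

By Lemma \ref{lem:quad}(b), the summands of $\bD_n$ satisfy Lindeberg's condition. Donsker's theorem for triangular arrays gives $n^{-1/2}\bD_n\rightsquigarrow\bD$. In Theorem \ref{thm:main}, the coefficient $(d/N)1\{d\ge d_*\}$ tends uniformly to $(1-t_k/|I|)_+$. In Theorem \ref{thm:meso} it is $O(\delta_n)$, so the term involving $\bD_n$ is $O_\PR(\delta_n\sqrt n)=o_\PR(\sqrt m)$.

It remains to study
\[
\bG_{n,k}(I)=m^{-1/2}\frac dN\bQ(I,\alpha_k)^{(kk)}1\{d\ge d_*\}.
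\]
With $\kappa=\kappa(\alpha_k)$, define
\[
C_k(I,I')=\frac{d_+d'_+}{NN'}\cdot\frac{\kappa\ell^2}{NN'-\kappa\ell},
\]
read as zero unless $d,d'>0$. As $NN'-\kappa\ell\ge Nd'\vee N'd$, we have $0\le C_k(I,I')\le d_+\wedge d'_+$. Also $d_*/m\le n^{-\gamma/2}$. Theorem \ref{thm:mart} thus shows that, on $\Omega$, the increments of $\bG_{n,k}(I)$ are $O_\prec(n^{-\gamma})$ and
\begin{equation}\label{eq:finalbr}
\langle\bG_{n,k}(I)_{jl},\bG_{n,k'}(I')_{j'l'}\rangle=1\{k=k'\}\,\mathcal E_{jl,j'l'}\frac{C_k(I,I')}m+O_\prec(n^{-\gamma/2}).
\end{equation}
The main term vanishes for $k\ne k'$ because the two blocks have disjoint index sets.

\paragraph*{Finite-dimensional distributions.}
In Theorem \ref{thm:main}, $C_k/n\to c_k$. By \eqref{eq:cross}, the brackets of $\bG_{n,k}$ with $n^{-1/2}\bD_n$ tend to zero. In Theorem \ref{thm:meso}, for $u<v$ and $u'<v'$, we have $d/m\to v-u$, $d'/m\to v'-u'$, $\ell^2/(NN')\to1$ and
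\[
\frac{NN'-\kappa\ell}{\kappa m}\to(v-u)+(v'-u')-(v\wedge v'-u\vee u')=v\vee v'-u\wedge u'.
\]
Together with $C_k\le d_+\wedge d'_+$, this gives $C_k/m\to c^*$ at all points.

An increment of an entry of $\bG_{n,k}(I)$ is a centered quadratic form in $\bz_i$. By \eqref{eq:good2}, its predictable matrix has Frobenius norm $O(m^{-1/2}d/h_i)$. These deterministic bounds are $O(m^{-1/2})$, and their squares sum to $O(d/m)=O(1)$. Lemma \ref{lem:quad}(b) therefore yields the conditional Lindeberg condition. The martingale central limit theorem \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device give the required limits, including the independence of $\bD,\bG_1,\dots,\bG_K$.

\paragraph*{Asymptotic tightness.}
Let $\Delta=\#(\cI\triangle\cI')$. We claim that
\[
|C_k(I,I)-C_k(I,I')|\lesssim\Delta .
\]
If $\Delta\le cd$ for a small constant $c$, then each of $d'$, $N'$, $\ell$ and $NN'-\kappa\ell$ differs from its value at $I'=I$ by a factor $1+O(\Delta/d)$. The claim then follows from $C_k(I,I)\le d$. Otherwise both terms lie in $[0,d_+]$, and $d_+\lesssim\Delta$.

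Let $\rho$ be the distance between the parameters of two windows, that is, between the points $(s,t)$ or $(u,v)$. Then $\Delta\lesssim m\rho+1$. By \eqref{eq:finalbr}, there is one event $\Omega'$, with probability tending to one, on which the following holds for all pairs of windows. Each entry of $\bG_{n,k}(I)-\bG_{n,k}(I')$ has bracket at most $\varrho^2$ and increments at most $\varrho$, where $\varrho=C(\rho^{1/2}+n^{-\gamma/6})$.

Take $2^{-q}$-nets of the parameter set, of size $O(4^q)$, for $q_0\le q\le\lceil\log_2n\rceil$. Link each point to a nearest point of the preceding net. In a last level, link one representative of each of the $O(n^2)$ index sets to the finest net. By Lemma \ref{lem:mart}(a), for $C'$ large, the probability that $\Omega'$ occurs and some link of level $q$ has a difference exceeding $C'q(2^{-q/2}+n^{-\gamma/6})$ is $O(4^qe^{-3q})$. The same holds for all pairs in the coarsest net at distance $O(2^{-q_0})$. Summing over $q$, we obtain
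\[
\sup_{\rho\le2^{-q_0}}\|\bG_{n,k}(I)-\bG_{n,k}(I')\|\lesssim q_02^{-q_0/2}+n^{-\gamma/6}\log^2n
\]
outside an event of probability $O(e^{-q_0})+o(1)$. This is asymptotic equicontinuity. By \cite[Theorems 1.5.4 and 1.5.7, Addendum 1.5.8]{vdVW}, the processes converge weakly and the limits have continuous paths. \qed

\subsection{Proof of Theorem \ref{thm:flow}}\label{sec:proofflow}

We work before the stopping times of the flows involved. In an update at time $i$, we write $\bR,h,\eta,\omega$ for values at time $i-1$, and $\bP,\bz,\bv,g,\beta$ for those of the update. Expectations and $L^2$ norms are conditional on the past. The variables involved are polynomially bounded, so bounds of the form $\prec$ may be used inside these expectations.

An increment has \emph{type} $(A,B,C)$ if its conditional mean is $O_\prec(A)$, its conditional standard deviation is $O_\prec(B)$, and the increment itself is $O_\prec(C)$. We sum increments by Lemma \ref{lem:mart}(b), with the help of
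\[
\sum_{j\in\cI,\,j\le i}h_j^{-1-c}\lesssim h_i^{-c}\qquad(c>0).
\]
We also use $\|\bR\|\le\|\bR\|_4\le\|\bR\|_3\lesssim\eta h^{-1/2}$ and $h^{-1/2}\lesssim\eta^3$. Since $\bR-\bP=\bR\bP$, the matrix $\bP$ satisfies the same norm and entry bounds as $\bR$, up to constants.

\paragraph*{Step 1: one update.}
The increment of the flow is $\bX=\beta\bv\bv^\top-\bR\bP$. We have
\[
g=(\bz^\top\bP\bz-\tr\bP)+\omega+O(1/h),\qquad|\beta-1|\le2|g|,\qquad|\beta-1-g|\le2g^2 .
\]
Lemma \ref{lem:quad} and \eqref{eq:good1}--\eqref{eq:good2} give, for $\bu\in\mathcal U$,
\begin{equation}\label{eq:one}
|g|\prec n^{-2\gamma},\qquad\|g\|_{L^2}\lesssim h^{-1/2},\qquad|\bv|^2+\|\bX\|_1\prec h^{-1},\qquad|\bu^\top\bv|\prec n^{-1/2-\gamma}.
\end{equation}
For a predictable matrix $\bB$, put $\bC=\bP\bB\bP$. Then $\tr\bB\bX=\beta\bz^\top\bC\bz-\tr\bC-\tr\bC\bR$. By Lemma \ref{lem:quad}(a),
\[
|\E g\,\bz^\top\bC\bz|\lesssim(\|\bP\|+|\E g|)\|\bC\|_1\lesssim\eta h^{-1/2}\|\bC\|_1,\qquad
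\E g^2|\bz^\top\bC\bz|\prec n^{-2\gamma}h^{-1/2}\|\bC\|_1 .
\]
Consequently,
\begin{equation}\label{eq:lin}
|\E\tr\bB\bX|\lesssim n^{-\gamma/2}h^{-1/2}\|\bP\bB\bP\|_1,\qquad\|\tr\bB\bX\|_{L^2}\lesssim\|\bP\bB\bP\|_1 .
\end{equation}
In particular, $\bu^\top\bX\bu'$ has type $(n^{-1}h^{-3/2},\,n^{-1}h^{-1},\,n^{-1-2\gamma})$. Summation proves \eqref{eq:entry} up to time $\tau$.

\paragraph*{Step 2: traces of products.}
If only the first flow is updated, the increment of $\bR\bR'$ is $\bX\bR'$, and symmetrically for the second. If both are updated, expanding $(\bP+\beta\bv\bv^\top)(\bP'+\beta'\bv'\bv'^\top)$ shows that the increment is
\begin{equation}\label{eq:prod}
\bX\bP'+\bP\bX'+\mathbf T,\qquad\mathbf T=\beta\beta'(\bv^\top\bv')\bv\bv'^\top-\bR\bP\bR'\bP' .
\end{equation}
We have $\|\bP\bP'\bP\|_1\le\|\bP\|_3^2\|\bP'\|_3\lesssim\mu^2n/h$ and $\|\bX\|_1\|\bP'\|\prec\mu^2n^{1/3}$, and likewise with $\bR'$ for $\bP'$. By \eqref{eq:lin}, $\tr\bX\bP'$ and $\tr\bX\bR'$ have type
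\[
\mu^2\cdot(nh^{-3/2},\;n/h,\;n^{1/3}).
\]
Next, $\|\bP\bP'\|_2\lesssim\bar\eta^2\mu$, $|\tr\bP\bP'-\chi|\lesssim\bar\eta^3\mu$ and $|\tr\bR\bP\bR'\bP'|\lesssim\bar\eta^4\mu^2$. Together with \eqref{eq:one}, these give
\begin{equation}\label{eq:vv}
\|\beta\beta'\bv^\top\bv'-\chi\|_{L^2}\prec\bar\eta^2\mu,
\end{equation}
and show that $\tr\mathbf T-\chi^2$ has type $\mu^2\cdot(\bar\eta^3,1,1)$.

Let $f_i=\chi_i-\pi_i\chi_0$, and stop in addition when $|f_i|>\bar\eta_i^{3/2}\mu_i$. At a common update, $\pi\chi_0$ increases by $(\pi\chi_0)^2+O(\mu^3)$, and $\pi^2$ is multiplied by $1+2\pi\chi_0+O(\mu^2)$. Moreover,
\[
\chi^2-(\pi\chi_0)^2=2\pi\chi_0f+O(\bar\eta^3\mu^2).
\]
The linear term thus cancels in the increment of $f/\pi^2$. This increment has type $\pi^{-2}\mu^2\cdot(nh^{-3/2},n/h,n^{1/3})$ for each flow that is updated, with that flow's $h$. By \eqref{eq:pi}, $\pi_j^{-2}\mu_j^2\le\pi_i^{-2}\mu_i^2$ for $j\le i$. Summation gives
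\[
|f_i|\prec\mu_i^2\,n\,(h_i\wedge h_i')^{-1/2}\le\bar\eta_i^3\mu_i .
\]
So the additional stop does not occur, with overwhelming probability, and \eqref{eq:pairtrace} holds up to $\tau\wedge\tau'$.

\paragraph*{Step 3: entries of products.}
We have $|\bP\bP'\bu'||\bP\bu|\lesssim\eta h^{-1/2}\mu/n$ and $|\bu^\top\bv||\bv||\bP'\bu'|\prec n^{-\gamma}\mu/n$. By \eqref{eq:lin}, $\bu^\top\bX\bP'\bu'$ and $\bu^\top\bX\bR'\bu'$ have type
\[
(\mu/n)\cdot(\eta/h,\;\eta h^{-1/2},\;n^{-\gamma}).
\]
The variable $(\bu^\top\bv)(\bv'^\top\bu')$ is $O_\prec(n^{-1-2\gamma})$. Its $L^2$ norm is $O(\mu/n)$ and its mean is $\bu^\top\bR\bR'\bu'+O(\bar\eta^3\mu/n)$. Also $|\bu^\top\bR\bP\bR'\bP'\bu'|\lesssim\bar\eta^2\mu^2/n$. By \eqref{eq:vv} and Step 2, the variable $\bu^\top\mathbf T\bu'-\pi\chi_0\,\bu^\top\bR\bR'\bu'$ has type $(\mu/n)\cdot(\bar\eta^2\mu,\mu,n^{-\gamma})$. As $\mu\le1/(h\wedge h')$, this is dominated by the preceding type for the flow with the smaller $h$.

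At a common update, $\pi$ is multiplied by $1+\pi\chi_0+O(\mu^2)$. We may therefore sum the increments of $\bu^\top\bR\bR'\bu'/\pi$, using $\mu_j/\pi_j\le\mu_i/\pi_i$. The resulting error in \eqref{eq:pairentry} is $O_\prec((\bar\eta_i+n^{-\gamma})\mu_i/n)$. This proves \eqref{eq:pairentry} up to $\tau\wedge\tau'$.

\paragraph*{Step 4: the flow is not stopped.}
Take the two flows equal, so that $\pi_i=h_0/h_i$. Steps 1--3 show that, with overwhelming probability, neither the bound on $g$, nor \eqref{eq:good2}, nor the bound on $\tr\bR^2$ is violated at time $\tau$. They also give, as in \eqref{eq:vv},
\begin{equation}\label{eq:v2}
\|\beta^q|\bv|^2-h^{-1}\|_{L^2}\prec\eta^2/h\qquad(q=1,2).
\end{equation}
Two bounds remain.

The increment of $\omega$ is $\tr\bX=\beta|\bv|^2-\tr\bP^2-\tr\bR\bP^2$. Both $\tr\bR\bP^2$ and, by Lemma \ref{lem:quad}(a), $\cov(g,|\bv|^2)$ are $O(\|\bR\|_3^3)=O(n/h^3)$. Also $\E g^2|\bv|^2\prec h^{-2}\lesssim n/h^3$. Hence
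\[
\E\tr\bX=(\omega+O(1/h))\tr\bP^2+O_\prec(n/h^3)=\omega/h+O_\prec(n/h^3).
\]
The increment of $h\omega$ is $(h-1)\tr\bX-\omega$. By \eqref{eq:v2}, it has type $(n/h^2,\,n^{2/3}/h,\,1)$. Therefore
\[
h_i|\omega_i|\prec n^{5\gamma}+n/h_i+n^{2/3}h_i^{-1/2}\lesssim n^{1/3-\gamma/2}.
\]

Finally, the increment of $\tr\bR^3$ is
\[
3\tr\bP^2\bX+3\beta^2|\bv|^2\,\bv^\top\bP\bv+\beta^3|\bv|^6+O(\|\bR\|^2\|\bR\|_3^3).
\]
By \eqref{eq:lin} and \eqref{eq:v2}, the first three terms have means $0$, $3\tr\bR^3/h$ and $h^{-3}$, each up to $O_\prec(\eta n/h^4)$. Their standard deviations are $O_\prec(\eta nh^{-7/2})$, and the terms themselves are $O_\prec(n^{2/3}h^{-3})$. The last term is $O(\eta^2n/h^4)$. So the increment of $h^3\tr\bR^3$, minus one, has type $(\eta n/h,\,\eta nh^{-1/2},\,n^{2/3})$. Summation gives
\[
h_i^3\tr\bR_i^3=h_0^3\tr\bR_0^3+(h_0-h_i)+O_\prec(n\eta_i+n^{2/3}).
\]
The modulus of the right side is at most $(C_0^3+C_0+o(1))n$. Since $\bR_i$ is definite, $\|\bR_i\|_3^3=|\tr\bR_i^3|$, and the last bound in \eqref{eq:good1} is not violated either. Thus $\tau=\infty$ with overwhelming probability. \qed

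\subsection{Proof of Theorem \ref{thm:mart}}\label{sec:proofmart}

We keep the conventions of Section \ref{sec:proofflow}. Bounds on the size of an increment are now asserted on $\Omega$ only, while bounds on conditional moments do not involve $\Omega$.

Write $\bF=\theta\bU+\bV$. Before $\tau^\circ$ we have $\|\bV\|_{\max}\lesssim n^{-1/4}$ and $\|\bV\|_2^2\lesssim n/h\le n^{1/3}$. By \eqref{eq:entry} and \eqref{eq:R0U}, $\|\bU^\top\bV\|\prec n^{-2\gamma}$. Lemma \ref{lem:quad}(c) gives $|\bV^\top\bz|\prec n^{1/4-\gamma}$. On $\Omega$, therefore, the increments of $\bQ$ are $O_\prec(n^{1/2-\gamma})$, and $|\bU^\top\bv|\prec n^{-3/4}$.

For a column $\bu$ of $\bU$, it follows from \eqref{eq:one} and \eqref{eq:lin} that $N\be_j^\top\bX\bu$ has type $(h^{-3/2},\,h^{-1},\,n^{-1/4-\gamma})$. Summation and \eqref{eq:R0U} give $\|N\bR_i\bU-\theta\bU\|_{\max}\prec n^{-1/4-\gamma}$. Hence, on $\Omega$, we have $\tau^\circ=\infty$ with overwhelming probability.

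Next,
\[
N^2\bU^\top\bX\bU-\bF^\top(\bz\bz^\top-\bI)\bF=N^2\big\{(\beta-1)\bU^\top\bv\bv^\top\bU-\bU^\top\bR\bP^2\bU\big\}.
\]
The subtracted term on the left is centered. So, by \eqref{eq:lin} and \eqref{eq:one}, the entries of this matrix have type $(n^{1-\gamma/2}h^{-3/2},\,n^{1-2\gamma}/h,\,n^{1/2-2\gamma})$. Summation and \eqref{eq:R0U} prove \eqref{eq:rep}.

The increment of $\bQ_{jl}$ is $\bz^\top\bC\bz-\tr\bC$, where $\bC=\bF\be_j\be_l^\top\bF^\top-\bU\be_j\be_l^\top\bU^\top$. Here $\|\bC\|_{\max}\lesssim n^{-1/4}$ and $\|\bC\|_1\lesssim n/h$. For two flows, \eqref{eq:pairentry} and \eqref{eq:R0U} give
\[
\bF^\top\bF'=\theta\theta'\pi\bI+O_\prec(n^{1-\gamma/2}\mu),\qquad\bF^\top\bU=\theta\bI+O_\prec(n^{-2\gamma}),
\]
and $\pi\lesssim n\mu$ by \eqref{eq:pi}. Apply Lemma \ref{lem:quad}(a), whose error term is $O(\|\bC\|_{\max}\|\bC'\|_1)$. At a common update, the conditional covariance of the two increments is
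\[
(\pi^2-1)\mathcal E_{jl,j'l'}+O_\prec(n^{2-\gamma/2}\mu^2).
\]
At all other times it is zero.

By \eqref{eq:pi}, the sum of $\mu^2$ over common updates is at most $\mu_{2n}\asymp(dd')^{-1/2}$. Since
\[
\sum_{q=1}^{\ell}\frac1{(1-(q-1)\chi_0)(1-q\chi_0)}=\frac{\ell}{1-\ell\chi_0},
\]
the sum of $\pi^2-1$ is $\ell^2\chi_0/(1-\ell\chi_0)+O(n^2\mu_{2n}^2)$. As $1-\ell\chi_0\gtrsim1/(n\mu_{2n})$, substituting \eqref{eq:chi0} for $\chi_0$ costs $O(n^{2+5\gamma}\mu_{2n}^2)$. Both errors are absorbed in the error of \eqref{eq:bracket}, which proves that formula.

Finally, take $\bC'=\bU\be_{j'}\be_{l'}^\top\bU^\top$. The same computation gives a conditional covariance $O_\prec(n^{-2\gamma}+n^{-1/4})$ at each update, and \eqref{eq:cross} follows. \qed

\section{Auxiliary results}\label{sec:aux}

The two lemmas below are variants of standard estimates. In the first, $\bz$ is a centered isotropic vector in $\R^{M+p}$ with independent blocks of dimension at most $M$. The fourth powers of the norms of the blocks are assumed uniformly integrable, over all blocks and all $n$. We write $\mathsf q(\bB)=\bz^\top\bB\bz-\tr\bB$, and $\bB_{ss}$ for the diagonal blocks of a deterministic matrix $\bB$.

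\begin{lemma}\label{lem:quad}
\begin{enumerate}[label={\rm(\alph*)}]
\item We have
\[
\E\,\mathsf q(\bB)\mathsf q(\bC)=\tr\bB\bC^\top+\tr\bB\bC+O\Big(\sum_s\|\bB_{ss}\|\|\bC_{ss}\|\Big).
\]
In particular, $|\E\,\mathsf q(\bB)\mathsf q(\bC)|\lesssim\|\bB\|_r\|\bC\|_{r'}$ for conjugate exponents $r,r'$, and $\|\bz^\top\bB\bz\|_{L^2}\lesssim\|\bB\|_1$.
\item The family $\{\mathsf q(\bB)^2:\|\bB\|_2\le1,\ n\ge1\}$ is uniformly integrable.
\item Suppose that the blocks are bounded by $2L$. For any matrix $\bC$ and any symmetric $\bB$,
\[
|\bC\bz|\prec\|\bC\|_2+L\max_j|\bC\be_j|,\qquad
|\mathsf q(\bB)|\prec\|\bB\|_2+L\max_j|\bB\be_j|+L^2\|\bB\|_{\max}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mart}
\begin{enumerate}[label={\rm(\alph*)}]
\item Let $X$ be the terminal value of a square-integrable martingale that starts at zero and has increments $\xi_i$. There are absolute constants $c,C>0$ such that, for $x,\varrho>0$,
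\[
\PR\big(|X|>x\varrho,\ \langle X\rangle\le\varrho^2,\ \max_i|\xi_i|\le\varrho\big)\le Ce^{-cx}.
\]
\item Let $\xi_i$ be polynomially many adapted square-integrable variables, and let $A_i,B_i,C$ be deterministic. Suppose that $\xi_i$ has conditional mean $O_\prec(A_i)$ and conditional standard deviation $O_\prec(B_i)$, and that $\xi_i\prec C$. Then
\[
\sum_i\xi_i\prec\sum_iA_i+\Big(\sum_iB_i^2\Big)^{1/2}+C.
\]
If the hypotheses hold on an event $\Omega$, so does the conclusion.
\end{enumerate}
\end{lemma}

\appendix
\section{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:mart}]
For (a), replace $\xi_i$ by $\xi_i1\{|\xi_i|\le\varrho\}$ minus its conditional mean. The moduli of these means sum to at most $\langle X\rangle/\varrho$. On the event in question, the sum therefore changes by at most $\varrho$. The new martingale has increments bounded by $2\varrho$ and a bracket no larger than $\langle X\rangle$. Freedman's inequality \cite{Fr} bounds the probability by $2\exp\{-(x-1)^2/(2+4(x-1)/3)\}$ for $x>1$.

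For (b), subtract the conditional means. Then apply (a), with $x=n^c$ and with $\varrho$ equal to $n^c$ times the asserted bound, for arbitrary $c>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
For (a), expand the product. The fourth cumulants are bounded, and vanish unless all four indices lie in one block. The stated consequences follow from H\"older's inequality, since passing to the block diagonal does not increase a Schatten norm.

For (b), write each block as its centered truncation at a level $T$ plus a remainder. For $\|\bB\|_2\le1$, the centered quadratic form in the truncated blocks has a fourth moment bounded in terms of $T$. Expanding the variance shows that its $L^2$ distance from $\mathsf q(\bB)$ is at most a constant times the largest $L^4$ norm of a remainder. This tends to zero as $T\to\infty$, uniformly in $n$.

For (c), we use Rosenthal's inequality in Hilbert space \cite[Theorem 4.1]{Pi}: independent centered vectors $\xi_s$ satisfy, for $q\ge2$,
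\[
\Big\|\,\Big|\sum_s\xi_s\Big|\,\Big\|_{L^q}\le C_q\Big\{\Big(\sum_s\E|\xi_s|^2\Big)^{1/2}+\big\|\max_s|\xi_s|\big\|_{L^q}\Big\}.
\]
Applied to the contributions of the blocks to $\bC\bz$, it gives the first bound. For the second, denote the blocks by $\bz_{(s)}$ and put $\mathbf y_s=\sum_{s'<s}\bB_{ss'}\bz_{(s')}$. Then $\mathsf q(\bB)$ is the sum of the martingale differences
\[
\bz_{(s)}^\top\bB_{ss}\bz_{(s)}-\tr\bB_{ss}+2\bz_{(s)}^\top\mathbf y_s .
\]
The first bound gives $|\mathbf y_s|\prec\max_j|\bB\be_j|+L\|\bB\|_{\max}$. Applied to the block lower triangular part of $\bB$, it also gives $\sum_s|\mathbf y_s|^2\prec\|\bB\|_2^2+L^2\max_j|\bB\be_j|^2$. So the differences are $O_\prec(L\max_j|\bB\be_j|+L^2\|\bB\|_{\max})$, and the bracket is $O_\prec(\|\bB\|_2^2+L^2\max_j|\bB\be_j|^2)$. Lemma \ref{lem:mart}(a) completes the proof.
\end{proof}

\begin{small}
\begin{thebibliography}{99}
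\bibitem{BY08} Z. Bai and J. Yao. Central limit theorems for eigenvalues in a spiked population model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008).
\bibitem{BY12} Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} 106 (2012).
\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33 (2005).
\bibitem{BS} J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.} 97 (2006).
\bibitem{BCLQ} Z. Bao, K. M. Cheong, Y. Li and J. Qiu. A spectral approach for online covariance change point detection. arXiv:2601.22602 (2026).
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41 (2012).
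\bibitem{BKYY} A. Bloemendal, A. Knowles, H.-T. Yau and J. Yin. On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields} 164 (2016).
\bibitem{CT} D. Chafa\"{\i} and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170 (2018).
\bibitem{CFP} I. Corwin, P. L. Ferrari and S. P\'ech\'e. Limit processes for TASEP with shocks and rarefaction fans. \emph{J. Stat. Phys.} 140 (2010); arXiv:1002.3476.
\bibitem{DW} A. B. Dieker and J. Warren. On the largest-eigenvalue process for generalized Wishart random matrices. \emph{ALEA} 6 (2009).
\bibitem{DY} X. Ding and F. Yang. A necessary and sufficient condition for edge universality at the largest singular values of covariance matrices. \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{DD} N. D\"ornemann and H. Dette. Linear spectral statistics of sequential sample covariance matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60 (2024).
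\bibitem{DKKL} N. D\"ornemann, P. Kokoszka, T. Kutta and S. Lee. Monitoring for a phase transition in a time series of Wigner matrices. arXiv:2507.04983 (2025).
\bibitem{DP} N. D\"ornemann and D. Paul. Detecting spectral breaks in spiked covariance models. arXiv:2404.19176 (2024).
\bibitem{Fr} D. A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3 (1975).
\bibitem{HH} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application.} Academic Press, 1980.
\bibitem{HL} J. Huang and B. Landon. Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \emph{Probab. Theory Related Fields} 175 (2019).
\bibitem{LS} B. Landon and T. Stojimirovic. Multilevel limits of spiked random matrix corners processes. arXiv:2608.01531 (2026).
\bibitem{LY} J. O. Lee and J. Yin. A necessary and sufficient condition for edge universality of Wigner matrices. \emph{Duke Math. J.} 163 (2014).
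\bibitem{Paul} D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17 (2007).
\bibitem{Pi} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).
\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24 (2019).
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41 (2013).
\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes.} Springer, 1996.
\bibitem{WQ} Z. Wang and B. Qin. Local law and outlier eigenvalues of spiked separable covariance matrices. arXiv:2608.29872 (2026).
\bibitem{YBK} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} 78 (1988).
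\bibitem{ZZPZ} Z. Zhang, S. Zheng, G. Pan and P.-S. Zhong. Asymptotic independence of spiked eigenvalues and linear spectral statistics for large sample covariance matrices. \emph{Ann. Statist.} 50 (2022).
\end{thebibliography}
\end{small}
\end{document}
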